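\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Fc}{{\mathcal F}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The inverse-square threshold for portfolio turnpikes in incomplete Gaussian forward variance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider incomplete markets whose state is a Gaussian forward curve with volatility kernel $K$. The market price of risk and the correlations are bounded $C^1$ functions of the short end of the curve, with bounded derivatives. For power utility, we ask whether the optimal portfolio has a limit when the horizon $T$ tends to infinity.

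Let $K$ be square integrable, completely monotone and regularly varying of index less than $-1/2$, and suppose that $t^2K(t)$ has a limit in $[0,\infty]$. We prove that the optimal portfolio converges in every such market, for every initial curve, if and only if this limit is zero.

If $K(t)\sim ct^{-\alpha}$ with $\alpha>2$, the convergence is uniform in the curve, at the rate $T^{1-\alpha+o(1)}$, and the exponent is optimal. If $1/2<\alpha\leq2$, there is a market in one stock and variance swaps where, for suitable initial curves arbitrarily close to zero, the optimal exposure to variance keeps oscillating between long and short. For $\alpha=2$, convergence is restored in this market when the volatility of volatility is small.
\end{abstract}

\section{Introduction}

Since the work of Merton \cite{Merton}, it has been known that an investor facing random investment opportunities holds a hedging portfolio, which depends on the horizon. This portfolio is rarely explicit. It is usually replaced by its long-horizon limit, and turnpike theorems are the results that justify the replacement.

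Aktar and Taflin \cite{AT} studied the power utility problem in incomplete diffusion markets as a step towards forward variance models \cite{Buehler}, where the state is a whole curve, as in the bond portfolio theory of \cite{ET}. In this article we determine when the optimal portfolio has a long-horizon limit in the following class of such models.
\begin{itemize}
\item \textbf{Forward Variance Market (FVM)}\\
The factor is a Gaussian process $Y_t=y(t)+\int_0^tK(t-s)\,dW_s$, and the state at time $t$ is the curve of its forecasts. The market price of risk and the subspace of tradeable shocks are functions of $Y_t$. The numbers of factors, assets and Brownian motions are arbitrary.
\end{itemize}
We say that the turnpike property \textbf{(TP)} holds if, for every initial curve $y$, the optimal portfolio at time $0$ converges as the horizon tends to infinity.

For $K\in L^2$ the factor is asymptotically stationary and mixing around $y$, and the finite-dimensional theory suggests that \textbf{(TP)} should always hold when the market price of risk is bounded. This is false, even for integrable kernels. For completely monotone kernels with a tail $t^{-\alpha}$, $\alpha>1/2$, we show that \textbf{(TP)} holds in all markets with $C^1_b$ coefficients exactly when $\alpha>2$. The roughness of $K$ at the origin plays no role.

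For finite-dimensional diffusions, long-run portfolios were constructed in \cite{GR}. Their turnpike property is proved in \cite{GKRX}, for one factor and constant correlation, and the convergence of the corresponding semilinear equations in several dimensions is proved in \cite{RX}. In infinite dimension, \cite{HMR} obtains exponential convergence for HJB equations with an exponentially stable semigroup, invertible noise and a Lipschitz Hamiltonian. None of these three assumptions holds in \textbf{(FVM)}. A linear model with memory is solved explicitly in \cite{IN}. Finite-horizon problems with fractional factors are treated in \cite{FH}, and infinite-horizon consumption problems, including Volterra Heston models, in \cite{AGHH}. We know of no published criterion for \textbf{(TP)} under power-law memory.

The proof of convergence starts from the scheme of \cite{Pham,AT}: take the Legendre--Fenchel transform of the Hamiltonian, cut off the controls and estimate the gradient uniformly in the cut-off. No result of these papers is used. Our estimate must also be uniform in the horizon, which we achieve by the hole-filling device of \cite{Widman} (Proposition \ref{prop:grad}). It implies a bound on the relative entropy of the optimally controlled laws started from two curves. We then couple these laws on blocks of doubling length (Lemma \ref{lem:coupling}). This step adapts ideas from the theory of chains with infinite memory \cite{Berbee,JOP}, and it does not require the HJB equation to be linearizable.

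For the converse we take a market in which the substitution of \cite{Z} does linearize the equation. Inverting the kernel reveals a ferromagnet, which we compare with the long-range Ising chain of Dyson \cite{Dyson} and Fr\"ohlich and Spencer \cite{FS}. The closest earlier work is that of Osada and Spohn \cite{OS}, who made such a comparison for Brownian paths with a double-well potential and an imposed pair interaction. In our case there is no imposed interaction, and the long-range order has to be carried to the portfolio at time $0$ (Lemma \ref{lem:hopf}). A convexity argument then produces one fixed curve for which this portfolio diverges.

\medskip
\noindent\textbf{Notations:}
A prime on $K$ or on a matrix $D$ denotes the transpose, and $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. The norm of $L^p(0,\infty)$ is $\|\cdot\|_p$. The shift is $(S_ty)(r)=y(t+r)$, convolution on $(0,\infty)$ is written $*$, and $\bar K(t)=\int_t^\infty|K|$. The class $C^1_b$ consists of the bounded $C^1$ functions with bounded derivative. Positive constants $c,C$ may change from line to line.

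\section{The mathematical model and main results}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\Fc,\PP)$, with completed filtration $(\Fc_t)$. A \emph{curve} is an element $y$ of $L^1_{\rm loc}([0,\infty);\R^m)$. Given a measurable kernel $K:(0,\infty)\to\R^{m\times d}$, set
\begin{gather*}
Y_t=y(t)+\int_0^tK(t-s)\,dW_s,\\
G_t(r)=\int_0^tK(t+r-s)\,dW_s,\qquad y_t=S_ty+G_t .
\end{gather*}
Then $y_t(r)=\E[Y_{t+r}|\Fc_t]$, and $(y_t)$ is a Markov process. If $m=1$ and the spot variance is $e^{Y}$, the forward variance curve is $\exp(y_t(r)+\frac12\int_0^r|K|^2)$.

Let $\Pi(Y_t)$ be the orthogonal projection of $\R^d$ onto the span of the volatility vectors of the traded assets, and let $\lambda(Y_t)=\Pi(Y_t)\lambda(Y_t)$ be the market price of risk. We describe a portfolio by its exposure $\theta$, a progressively measurable process with $\theta_t=\Pi(Y_t)\theta_t$ and locally square integrable paths. Discounted wealth satisfies
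\[
dX_t=X_t\,\theta_t\cdot(\lambda(Y_t)\,dt+dW_t),\qquad X_0=1 .
\]
The volatilities themselves do not enter and may be unbounded. For a fixed $a\in(-\infty,1)\setminus\{0\}$ the investor maximizes $\E[X_T^a/a]$. We put $q=a/(1-a)$.

The following condition is assumed throughout.
\begin{condition}\label{cond:A}
The functions $\lambda$ and $\Pi$ are $C^1_b$, and $|K|\leq k$ for a nonincreasing function $k\in L^2(0,\infty)$.
\end{condition}

In Section \ref{sec:HJB} we construct continuous functions $u^T(y)\in\R$ and $\zeta^T(y)\in\R^d$ such that the value is $e^{-u^T(y)}/a$ and the optimal exposure is
\begin{equation}\label{eq:theta}
\theta^T_t=\frac1{1-a}\big(\lambda(Y_t)-\Pi(Y_t)\,\zeta^{T-t}(y_t)\big).
\end{equation}
Thus \textbf{(TP)} is the convergence of $\theta_0^T$, for every curve $y$ and every specified value $y(0)$.

The next condition is related to convergence.
\begin{condition}\label{cond:B}
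For some $\alpha\geq2$, $k(t)=O(t^{-\alpha})$ as $t\to\infty$.
\end{condition}

The last one concerns scalar kernels and is related to the converse.
\begin{condition}\label{cond:C}
The function $K:(0,\infty)\to(0,\infty)$ is completely monotone, belongs to $L^2(0,\infty)$ and is regularly varying at infinity with index $-\alpha<-1/2$.
\end{condition}
An example is $K(t)=t^{H-1/2}(1+t)^{1/2-H-\alpha}$ with $0<H\leq1/2$.

Given such a kernel, $\rho\in(0,1)$ and $f\in C^1_b(\R)$, we define the market $\mathcal M(K,\rho,f)$. Take $m=1$ and $d=3$, let $e_1,e_2,e_3$ be the standard basis, and put $\bar\rho=\sqrt{1-\rho^2}$ and $e=\rho e_1+\bar\rho e_3$. Set
\[
Y_t=y(t)+\int_0^tK(t-s)\,dW^1_s,\qquad \lambda=fe_2,
\]
and let $\Pi$ be the projection onto the span of $e$ and $e_2$.

This is a lognormal forward variance model. The spot variance is $v_t=\exp(\rho y(t)+\int_0^tK(t-s)\,e\cdot dW_s)$, and the forward variances $\E[v_\tau|\Fc_t]$ of all maturities $\tau$ are traded. The stock has return
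\[
\sqrt{v_t}\,\Big(\rho_S\,e\cdot dW_t+\sqrt{1-\rho_S^2}\,\big(f(Y_t)\,dt+dW^2_t\big)\Big),
\]
with any leverage $\rho_S\in(-1,1)$. The equity premium depends on one of the two components of the log-variance, and variance swaps hedge this component only partly. The exposure of a portfolio to variance risk is $e\cdot\theta$.

We now state the main results.

\begin{theorem}\label{thm:conv}
Assume Conditions \ref{cond:A} and \ref{cond:B}, and let $0<\gamma<\alpha-1$. There is $\eta_0>0$, depending only on $\gamma,\alpha,a,\lambda,\Pi$ and $k$, with the following property. Suppose that
\begin{equation}\label{eq:small}
\limsup_{t\to\infty}t^2|K(t)|\leq\eta_0,
\end{equation}
which is automatic if $\alpha>2$. Then there is $C$, independent of the curves and horizons, such that:
\begin{enumerate}
\item If $T,\tilde T\geq n\geq1$ and $y=\tilde y$ on $[0,n]$, then
\[
|\zeta^T(y)-\zeta^{\tilde T}(\tilde y)|\leq Cn^{-\gamma}.
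\]
In particular $\zeta^T$ has a limit $\zeta^\infty$, and $\sup_y|\zeta^T(y)-\zeta^\infty(y)|\leq CT^{-\gamma}$.
\item Let $\theta^\infty$ be given by \eqref{eq:theta} with $\zeta^\infty$ in place of $\zeta^{T-t}$. At every horizon $T$, its certainty equivalent $(\E X_T^a)^{1/a}$ is at least $\exp(-C-C\int_0^T\bar K)$ times the optimal one. For $\alpha>2$ this factor is bounded away from zero.
\item Suppose that the interest rate is a positive constant. Let $\mathcal U$ be a $C^1$, strictly increasing and strictly concave utility of undiscounted wealth, with $\mathcal U'(0+)=\infty$ and $\mathcal U'(x)\sim x^{a-1}$ at infinity. Then its optimal exposures satisfy $\int_0^t|\theta^{\mathcal U,T}_s-\theta_s^\infty|^2ds\to0$ in probability as $T\to\infty$, for every $t$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:osc}
Assume Condition \ref{cond:C} and $\liminf_{t\to\infty}t^2K(t)>0$. For every $a$ and $\rho$ there are a function $f\in C_b^1(\R)$ and $c_*>0$ with the following property. For each $\veps>0$ there is a continuous curve $y$, tending to zero at infinity, such that $\|y\|_\infty\leq\veps$ and, in the market $\mathcal M(K,\rho,f)$,
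\[
\liminf_{T\to\infty}\,e\cdot\theta_0^T\leq-c_*,\qquad \limsup_{T\to\infty}\,e\cdot\theta_0^T\geq c_* .
\]
With suitable constants $f_0,f_1>0$, one can take $f(v)=f_0\sin(f_1v)$ if $a>0$ and $f(v)=f_0\cos(f_1v)$ if $a<0$. When $K\in L^1$, one can instead take $f_0\tanh(f_1v)$ and $f_0/\cosh(f_1v)$, respectively.
\end{theorem}

\begin{coro}\label{cor:main}
Let $K$ satisfy Condition \ref{cond:C}, and suppose that $t^2K(t)$ has a limit in $[0,\infty]$. Fix $a$.
\begin{enumerate}
\item Property \textbf{(TP)} holds in all markets with $\lambda,\Pi\in C^1_b$ whose kernel is $K$ times a constant matrix if and only if the limit is zero.
\item If the limit is finite and positive, and $f$ is as in Theorem \ref{thm:osc}, then \textbf{(TP)} fails in $\mathcal M(K,\rho,f)$ and holds in $\mathcal M(\veps K,\rho,f)$ for all small $\veps>0$.
\item If $K(t)\sim ct^{-\alpha}$ with $\alpha>2$, there is a market $\mathcal M(K,\rho,f)$ in which $\sup_y|\zeta^T(y)-\zeta^\infty(y)|\geq c'T^{1-\alpha}$ for some $c'>0$ and all $T\geq1$.
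\end{enumerate}
\end{coro}

\begin{remark}
The constants $f_0,f_1$ and the curve in Theorem \ref{thm:osc} are constructed for the purpose, and no claim is made about calibrated parameters. Kernels outside $L^2(0,\infty)$, such as the pure power $t^{H-1/2}$, give non-stationary factors and are not treated. In contrast with \cite{AT}, the coefficients do not depend on the prices.
\end{remark}

\section{The semi-linear HJB equation}\label{sec:HJB}

In this section $k$ is also assumed integrable. For a single horizon $T$ this is no restriction, since $K$ may be replaced by $K\one_{(0,T]}$.

For $v\in\R^m$ and $z,\nu\in\R^d$, let $A(v)=I+q\Pi(v)$ and
\[
H(v,z)=\tfrac12|z|^2+\tfrac q2|\lambda(v)-\Pi(v)z|^2,\qquad
L(v,\nu)=\tfrac12|\nu|^2-\tfrac a2|\lambda(v)+\Pi(v)\nu|^2 .
\]
The eigenvalues of $A=H_{zz}$ lie in $\{1,1/(1-a)\}$. One has $H(v,z)=\sup_\nu(-\nu\cdot z-L(v,\nu))$, with maximizer $\nu=-H_z=q\lambda-Az$. Moreover
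\begin{equation}\label{eq:L}
\begin{gathered}
c|\nu|^2-C\leq L(v,\nu)\leq C(1+|\nu|^2),\\
|L(v,\nu)-L(\tilde v,\nu)|\leq C\,(1\wedge|v-\tilde v|)(1+|\nu|^2).
\end{gathered}
\end{equation}

Let $E=L^1\cap L^2((0,\infty);\R^m)$, with norm $\|x\|=\|x\|_1+\|x\|_2$. Then $G_t\in E$ almost surely. We shall need terminal costs. A \emph{$C_0$-datum} is a triple $(T,y,g)$, where $g:E\to\R$ is $C_0$-Lipschitz for $\|\cdot\|_1$. We use the HJB equation in its backward stochastic form
\begin{equation}\label{eq:BSDE}
dU_t=H(Y_t,Z_t)\,dt+Z_t\cdot dW_t,\qquad U_T=g(G_T).
\end{equation}
The \emph{measure with drift} $\nu$, for a bounded process $\nu$, is the Girsanov measure under which $W-\int\nu\,dt$ is a Brownian motion.

\begin{prop}\label{prop:grad}
For each $C_0\geq0$ there is $\nu_*$, depending only on $C_0,a,\lambda,\Pi$ and $k$, such that for every $C_0$-datum equation \eqref{eq:BSDE} has a solution for which $Z$ and $\nu=q\lambda(Y)-A(Y)Z$ are bounded by $\nu_*$. It is the only solution with bounded $Z$. If $\Q$ is the measure with drift $\nu$, then
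\begin{equation}\label{eq:control}
U_0=\E^\Q\Big[\int_0^TL(Y_t,\nu_t)\,dt+g(G_T)\Big],
\end{equation}
and $\nu$ minimizes this expression among bounded drifts.
\end{prop}

\begin{proof}
1. \emph{Regularization.} Replace $H$ by $H^R(v,z)=\sup_{|\nu|\leq R}(-\nu\cdot z-L(v,\nu))$. The maximizer $\nu^R(v,z)$ is unique, continuous, and Lipschitz in $z$. Comparison with $\nu=0$ gives $|\nu^R|\leq C(1+|z|)$, uniformly in $R$. The function $H^R$ is $C^1$, with bounded derivatives $H^R_z=-\nu^R$ and $H_v^R=-L_v(v,\nu^R)$. The regularized equation is Lipschitz and has a unique square integrable solution $(U,Z)$.

Until the last step, let $\nu=\nu^R(Y,Z)$, extended by zero after $T$, and let $\Q$ have drift $\nu$. We use three standard facts about Lipschitz equations, cf.\ \cite{EPQ}.

The first is the Markov property. Given $\Fc_t$, the solution after time $t$ is the one for the $C_0$-datum $(T-t,y_t,g(S_{T-t}G_t+\cdot))$.

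The second is verification. Formula \eqref{eq:control} holds. If $B$ is a Brownian motion on any filtered space and $\tilde\nu$ is progressively measurable with $|\tilde\nu|\leq R$, then the cost of $\tilde\nu$, computed with $B+\int\tilde\nu\,dt$ in place of $W$, is at least $U_0$. To see this, make $B+\int\tilde\nu\,dt$ a Brownian motion by Girsanov's theorem, solve the equation driven by it, and use $-H^R-\tilde\nu\cdot z\leq L(\cdot,\tilde\nu)$.

The third is the formula for $Z$. Adding $\int\varphi\,dt$ to $W$ changes $g(G_T)$ by at most $C_0\|k\|_1\|\varphi\|_1$. Hence the Malliavin derivative $\mathcal D_tg(G_T)$ exists and is bounded by $C_0\|k\|_1$. By \cite[Proposition 5.3]{EPQ}, $Z_t=\mathcal D_tU_t$, where $\mathcal D_tU$ solves the linearized equation. This gives
\begin{equation}\label{eq:Z}
Z_t=\E^\Q\Big[\mathcal D_tg(G_T)+\int_t^TK(s-t)'L_v(Y_s,\nu_s)\,ds\,\Big|\,\Fc_t\Big].
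\end{equation}

2. \emph{An energy bound.} Let $\mathcal E(r)$ be the supremum, over all $C_0$-data, of $r^{-1}\E^\Q\int_0^r(1+|\nu|^2)\,dt$. It is at most $1+R^2$. By the Markov property, $r\mathcal E(r)$ bounds the conditional expectation of $\int(1+|\nu|^2)$ over any interval of length $r$, given the past.

Fix a datum and put $I_j=[jr,(j+1)r]$ and $F_n=\E^\Q\int_0^{nr}(1+|\nu|^2)\,dt$. Compare $\nu$ with the control $\nu\one_{(nr,\infty)}$, keeping the same $\Q$-Brownian motion. The factor changes by $h(t)=\int_0^{t\wedge nr}K(t-s)\nu_s\,ds$. The terminal cost changes by at most $C_0\|k\|_1\int_0^{nr}|\nu|$, which Young's inequality absorbs. Optimality and \eqref{eq:L} give
\[
F_n\leq Cnr+C(F_{n+1}-F_n)+C\sum_{j>n}\E^\Q\int_{I_j}|h|(1+|\nu|^2)\,dt .
\]
On $I_j$, $j>n$, the function $|h|$ is bounded by the $\Fc_{nr}$-measurable variable $\sum_{i<n}k((j-i-1)r)\int_{I_i}|\nu|$. Also $\E^\Q\int_{I_i}|\nu|\leq r\mathcal E(r)^{1/2}$ and $\sum_{l\geq1}k(lr)\leq2\bar k(r/2)/r$, where $\bar k(t)=\int_t^\infty k$. Therefore
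\[
F_n\leq\vartheta F_{n+1}+nr\big(1+\bar k(r/2)\,\mathcal E(r)^{3/2}\big)
\]
for a constant $\vartheta<1$. Since $F_n=O(n)$, iteration from $n=1$ yields
\begin{equation}\label{eq:hole}
\mathcal E(r)\leq C_2\big(1+\bar k(r/2)\,\mathcal E(r)^{3/2}\big),
\end{equation}
with $C_2$ independent of $r$ and $R$.

Choose $r_0$ such that $\bar k(r_0/2)(4C_2)^{3/2}\leq1$. For $j$ large, depending on $R$, \eqref{eq:hole} gives $\mathcal E(2^jr_0)\leq2C_2$. If $r\geq r_0$ and $\mathcal E(2r)\leq2C_2$, then $\mathcal E(r)\leq4C_2$, and \eqref{eq:hole} improves this to $2C_2$. By downward induction, $\mathcal E(r_0)\leq2C_2$ for every $R$.

3. \emph{A pointwise bound.} Let $N_R\leq R$ be the supremum of $\operatorname{ess\,sup}|\nu|$ over all data. Split the integral in \eqref{eq:Z} at $t+\veps$, where $\veps<r_0$. Use the Cauchy--Schwarz inequality on the first part and Step 2 on both parts. We obtain
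\[
N_R\leq C+C(1+N_R)\|k\|_{L^2(0,\veps)}+C\sum_{j\geq0}k(\veps+jr_0).
\]
For small $\veps$ this bounds $N_R$, and then $Z$, independently of $R$. For $R$ large the constraint $|\nu|\leq R$ is thus inactive, and $(U,Z)$ solves \eqref{eq:BSDE}. Any solution with bounded $Z$ solves the regularized equation for large $R$, which gives uniqueness.
\end{proof}

For $g=0$, define
\begin{equation}\label{eq:zeta}
u^T(y)=U_0,\qquad \zeta^T(y)=\E^\Q\int_0^TK(s)'L_v(Y_s,\nu_s)\,ds .
\end{equation}
These functions are continuous in $(T,y)$, by the $L^2$ stability of Lipschitz equations. We have $U_t=u^{T-t}(y_t)$ and $Z_t=\zeta^{T-t}(y_t)$. Using the optimal drift of one datum for another datum with the same horizon gives
\begin{equation}\label{eq:lip}
|U_0-\tilde U_0|\leq C\int_0^T|y-\tilde y|\,dt+\sup|g-\tilde g|,
\end{equation}
with $C$ independent of $T$.

We check that \eqref{eq:theta} is optimal. Let $g=0$ and let $\hat X$ be the wealth of $\theta^T$. It\^o's formula gives
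\begin{equation}\label{eq:myopic}
\hat X_t^ae^{-U_t}=e^{-U_0}\,\frac{d\Q}{d\PP}\Big|_{\Fc_t}.
\end{equation}
It also shows that $\hat X^{a-1}e^{U_0-U}$ is the stochastic exponential of $-\int(\lambda+(I-\Pi)Z)\cdot dW$. Its product with any wealth process $X$ is a positive local martingale. Hence $\E[\hat X_T^{a-1}X_T]\leq e^{-U_0}=\E[\hat X_T^a]$. By strict concavity, $\theta^T$ is the unique optimal exposure and the value is $e^{-u^T(y)}/a$.

\section{Convergence of the optimal portfolio}\label{sec:conv}

This section proves Theorem \ref{thm:conv}. Let $C_0$ be the Lipschitz constant of the functions $u^T$ given by \eqref{eq:lip}, and let $\nu_*$ correspond to this $C_0$. Put $\beta=\alpha-1\geq1$. Fix $\gamma_1\in(\gamma,\beta)$ and $\veps\in(0,1)$ with $(1-\veps)\gamma_1>\gamma$.

Consider a $C_0$-datum $(n,y,g)$ with $n$ an integer. For $t\leq n$ and $x\in E$, the system \emph{started at $(t,x)$} is the one with datum $(n-t,S_ty+x,g(S_{n-t}x+\cdot))$, run on $[t,n]$. Its state at time $s$ is
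\[
x_s=S_{s-t}x+\int_t^sS_{s-\tau}K\,dW_\tau .
\]
We write $\Q_{t,x}$ for its optimal measure.

\begin{lemma}\label{lem:entropy}
Let $\nu$ and $\tilde\nu$ be the optimal drifts of the systems started at $(t,x)$ and $(t,\tilde x)$, as functions of the same path $W$. Then
\[
\E^{\Q_{t,x}}\int_t^n|\nu_s-\tilde\nu_s|^2ds\leq C_1\min\big(\|x-\tilde x\|,\|x-\tilde x\|^2\big),
\]
where $C_1$ depends only on $a,\lambda,\Pi$ and $k$.
\end{lemma}

\begin{proof}
Let $h=x-\tilde x$. By \eqref{eq:lip} and the Markov property, $|U_s-\tilde U_s|\leq C\|h\|$ for all $s$. Under $\Q_{t,x}$ the drift of $U-\tilde U$ is
\[
b_s=-\tfrac12(Z_s-\tilde Z_s)\cdot A(Y_s)(Z_s-\tilde Z_s)+O(|h(s-t)|).
\]
Taking expectations gives $\E\int|Z-\tilde Z|^2\leq C\|h\|$, and so $\E\int|b|\leq C\|h\|$. It\^o's formula for $(U-\tilde U)^2$ then gives $\E\int|Z-\tilde Z|^2\leq C\|h\|^2$. Finally, $|\nu_s-\tilde\nu_s|\leq C|Z_s-\tilde Z_s|+C(1\wedge|h(s-t)|)$.
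\end{proof}

Let $\psi(z)=\log(1+z^\beta)$. A small number $\eta\in(0,1)$, depending only on $C_1,\beta$ and $\gamma_1$, will be fixed in \eqref{eq:eta}. We take $\eta_0=\eta/(4\nu_*)$ in \eqref{eq:small}. Call $x\in E$ \emph{$\sigma$-regular} if
\[
\|S_\ell x\|\leq\eta\,\psi\Big(\frac\sigma{\ell+1}\Big)\qquad\text{for }\ell=0,1,\dots,n .
\]
This property is preserved by shifting $x$ and by increasing $\sigma$.

\begin{lemma}\label{lem:regular}
Let $n$ be large, $n^\veps\leq\sigma\leq n$ and $0\leq s\leq\sigma$. Under any measure with drift bounded by $\nu_*$, the probability that $G_s$ is not $\sigma$-regular is at most $Ce^{-c(\log n)^2}$.
\end{lemma}

\begin{proof}
Split $G_s$ into its drift part and a Wiener integral. The $L^1$ norm of the shifted drift part is at most $\nu_*\int_\ell^{\ell+\sigma}\bar K$, and its $L^2$ norm is at most $\nu_*\int_\ell^{\ell+\sigma}\|S_rk\|_2\,dr$. The Wiener integral at maturity $r$ has $L^p$ norm at most $C\sqrt p\,\|k\|_{L^2(r,r+\sigma)}$. By Minkowski's inequality and Condition \ref{cond:B}, for every $\sigma\geq1$ and $s\leq\sigma$,
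\begin{equation}\label{eq:G}
\|S_\ell G_s\|\leq\nu_*\int_\ell^{\ell+\sigma}\bar K+w_\ell\,\Xi_\ell,\qquad \|\Xi_\ell\|_{L^p}\leq C\sqrt p\quad(p\geq2).
\end{equation}
Here $w_\ell=(1+\ell)^{-1/2}$ for $\ell<\sigma$, and $w_\ell=\sqrt\sigma(1+\ell)^{-\beta}$ for $\ell\geq\sigma$.

For large $\sigma$, the first term is at most $\frac\eta2\psi(\sigma/(\ell+1))$ for all $\ell$. If $\beta=1$, this follows from $\nu_*\bar K(r)\leq\eta/(3(r+1))$, valid for large $r$ by \eqref{eq:small}. If $\beta>1$, it follows from the bound $C\min((1+\ell)^{1-\beta},\sigma(1+\ell)^{-\beta})$.

Next, $\psi(\sigma/(\ell+1))\geq c\,w_\ell\log\sigma$ for all $\ell$. The variables $\Xi_\ell$ have uniformly Gaussian tails, and a union bound over $\ell\leq n$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $n$ be large, let $t\in[n^\veps,n]$ be an integer, and let $x,\tilde x$ be $t$-regular. If $\phi$ is $1$-Lipschitz on $E$, then
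\[
\big|\E^{\Q_{t,x}}\phi(x_n)-\E^{\Q_{t,\tilde x}}\phi(\tilde x_n)\big|\leq C(t/n)^{\gamma_1}\log n,
\]
uniformly in the datum.
\end{lemma}

\begin{proof}
1. \emph{The coupling.} We build the two driving paths by successive attempts, the first of which starts at time $t$. An attempt starting at $\sigma$ uses the blocks $[\sigma+2^j-1,\sigma+2^{j+1}-1]$, $j\geq0$, truncated at $n$. On each block, draw the two paths of increments from a maximal coupling of their laws given the current states. If the paths coincide, go to the next block. Otherwise the attempt fails, and a new one starts at the end of the block. An attempt starting at $n$ has no blocks and succeeds.

The block laws have densities with respect to Wiener measure, and by Lemma \ref{lem:entropy} these depend continuously in $L^1$ on the state. So the construction is measurable. By the Markov property its marginals are $\Q_{t,x}$ and $\Q_{t,\tilde x}$. While the increments coincide, the difference of the two states is simply shifted.

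Call an integer time $\sigma\in[t,n]$ \emph{good} if
\begin{equation}\label{eq:good}
\|S_\ell(x_\sigma-\tilde x_\sigma)\|\leq4\eta\,\psi\big(\sigma/(\ell+1)\big),\qquad \ell=0,\dots,n .
\end{equation}
Let $\Omega_0$ be the event that all these times are good. Lemma \ref{lem:regular}, applied to each marginal, shows that its complement has probability at most $Ce^{-c(\log n)^2}$.

2. \emph{One attempt.} Condition on the history up to the start of an attempt at a good time $\sigma$. Let $s_j$ be the probability that the first $j$ blocks agree, and $s_\infty$ the probability that all blocks agree. We claim that
\begin{equation}\label{eq:survive}
s_j\leq s_\infty\exp\big(C_3\sqrt\eta\;\psi(\sigma2^{-j})\big),
\end{equation}
with $C_3$ depending only on $C_1$ and $\beta$.

Condition further on the first $j$ blocks, and suppose that they agree. Let $\Q$ be the conditional law of the first system. Let $\mathcal R_i$ be the likelihood ratio of the second system to the first on block $i$, when both are fed the same path. By Jensen's inequality, the probability that all remaining blocks agree is
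\[
\E^\Q\prod_{i\geq j}(1\wedge\mathcal R_i)\geq\exp\Big(-\sum_{i\geq j}\E^\Q|\log\mathcal R_i|\Big).
\]
Girsanov's formula gives $\E^\Q|\log\mathcal R_i|\leq h_i+\sqrt{h_i}$, where $h_i$ is the expectation of $\int|\nu-\tilde\nu|^2$ over block $i$. By Lemma \ref{lem:entropy} and \eqref{eq:good},
\[
\sum_{l\geq i}h_l\leq C_1\min(d_i,d_i^2),\qquad d_i=4\eta\,\psi(\sigma2^{-i}).
\]
Let $j_*$ be the least integer with $2^{j_*}\geq\sigma$. For $i\geq j_*$ we get $h_i+\sqrt{h_i}\leq C\eta(\sigma2^{-i})^\beta$, which is a geometric sequence. If $j<j_*$, then $\sum_{j\leq i<j_*}h_i\leq C\eta(j_*-j)$. The Cauchy--Schwarz inequality gives $\sum_{j\leq i<j_*}\sqrt{h_i}\leq C\sqrt\eta\,(j_*-j)$, and $j_*-j\leq C\psi(\sigma2^{-j})$. This proves \eqref{eq:survive}.

3. \emph{The number of attempts.} Failure in block $j$ has probability at most $s_j-s_\infty$, and the next attempt then starts at a time $\sigma^+\leq\sigma+2^{j+1}$. Hence
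\[
\E\big[(\sigma^+/\sigma)^{\gamma_1};\ \text{failure}\big]\leq1-s_\infty+s_\infty\Sigma,
\]
where, with $z_j=\sigma2^{-j}$,
\begin{equation}\label{eq:eta}
\Sigma=\sum_{j\geq0}\big((1+2/z_j)^{\gamma_1}-1\big)\big((1+z_j^\beta)^{C_3\sqrt\eta}-1\big).
\end{equation}
For small $\eta$, the terms with $z_j\geq1$ are at most $C\sqrt\eta\,z_j^{-1/2}$, and the others are at most $C\sqrt\eta\,z_j^{\beta-\gamma_1}$. We fix $\eta$ so that $\Sigma\leq1$ for all $\sigma$.

Let $t=\sigma_0<\sigma_1<\cdots$ be the starting times, and $\sigma_*$ the last of them. By the choice of $\eta$,
\[
\sigma_i^{\gamma_1}\,\one\{\text{attempts }0,\dots,i-1\text{ started at good times and failed}\}
\]
is a nonnegative supermartingale in $i$. Thus $\Omega_0\cap\{\sigma_*\geq r\}$ has probability at most $(t/r)^{\gamma_1}$. Since $\gamma_1<\beta$,
\[
\E[(\sigma_*/n)^\beta;\Omega_0]\leq C(t/n)^{\gamma_1}.
\]
On $\Omega_0$, \eqref{eq:good} with $\ell=n-\sigma_*$ gives $\|x_n-\tilde x_n\|\leq C(\sigma_*/n)^\beta\log n$. The complement of $\Omega_0$ is negligible, because $\|x_n-\tilde x_n\|$ has $L^2$ norm $O(\log n)$ by \eqref{eq:G}.
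\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
1. Since $\zeta$ is bounded, we may take $n$ to be a large integer. For $t\leq n$ let
\[
D_t(x)=u^{T-t}(S_ty+x)-u^{\tilde T-t}(S_t\tilde y+x).
\]
Both terms are values of systems started at $(t,x)$ with horizon $n$ and curve $y$. Their terminal costs are $g_1=u^{T-n}(S_ny+\cdot)$ and $g_0=u^{\tilde T-n}(S_n\tilde y+\cdot)$.

Each cost $g_s=sg_1+(1-s)g_0$, $0\leq s\leq1$, is $C_0$-Lipschitz. Let $\Q^s_{t,x}$ be its optimal measure. By \eqref{eq:control} the value is a minimum of affine functions of $s$, and it is Lipschitz in $s$. Its derivative is almost everywhere $\E^{\Q^s_{t,x}}(g_1-g_0)(x_n)$. Integrating in $s$ and applying Lemma \ref{lem:coupling}, we find
\[
|D_t(x)-D_t(0)|\leq C\omega(t),\qquad \omega(t)=(t/n)^{\gamma_1}\log n,
\]
for all integers $t\in[n^\veps,n]$ and all $t$-regular $x$.

Now let $(U,Z,\nu,\Q)$ and $(\tilde U,\tilde Z,\tilde\nu,\tilde\Q)$ belong to $(T,y,0)$ and $(\tilde T,\tilde y,0)$. Let $\bar\Q$ have drift $(\nu+\tilde\nu)/2$ on $[0,n]$. The two factors agree on $[0,n]$ and $H$ is quadratic in $z$. So $U_t-\tilde U_t=D_t(G_t)$ is a $\bar\Q$-martingale with integrand $Z-\tilde Z$. By Lemma \ref{lem:regular}, \eqref{eq:G} and the Lipschitz property of $D_t$,
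\[
\E^{\bar\Q}\int_0^t|Z-\tilde Z|^2ds\leq\E^{\bar\Q}|D_t(G_t)-D_t(0)|^2\leq C\omega(t)^2 .
\]
By Pinsker's inequality, $\Q$ and $\tilde\Q$ are within $C\omega(t)$ of $\bar\Q$ in total variation on $\Fc_t$.

An interval $I\subset[0,t]$ in \eqref{eq:zeta} therefore contributes at most
\[
C\omega(t)\big(\|k\|_{L^1(I)}+\|k\|_{L^2(I)}\big)
\]
to $|\zeta^T(y)-\zeta^{\tilde T}(\tilde y)|$. Apply this to $[0,t_0]$, where $t_0=\lceil n^\veps\rceil$, and to the intervals $[t/2,t]$ with $t=2^jt_0\leq n$, $j\geq1$. On the latter, both norms are $O(t^{-\beta})$. The remaining times exceed $n/2$ and contribute $O(n^{-\beta})$. The total is $O(\omega(t_0))=O(n^{-\gamma})$.

2. Let $\tilde T>T$ and $\tilde y=y$, and let $\tilde X$ be the wealth of $\theta^{\tilde T}$. By \eqref{eq:myopic} and the martingale property above, used on $[0,T]$,
\[
\log\E\tilde X_T^a+u^T(y)=\log\E^{\tilde\Q}e^{\tilde U_T}-\E^{\bar\Q}\tilde U_T .
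\]
The variable $\tilde U_T$ differs from a constant by at most $C_0\|G_T\|$. By \eqref{eq:G} with $\ell=0$, the right side is bounded in absolute value by $C+C\int_0^T\bar K$. Let $\tilde T\to\infty$. The exposures are bounded and converge uniformly on $[0,T]$ to $\theta^\infty$, so the bound passes to the limit.

3. We use the abstract turnpike theorem \cite[Theorem 2.5]{GKRX}. For such a utility and a positive constant interest rate, it requires an equivalent martingale measure and finite values at each horizon. These hold because $\lambda$ is bounded and $\mathcal U(x)\leq C(1+x^{a_1})$ for some $a_1\in(0,1)$. Its conclusion is that $\int_0^T|\theta^{\mathcal U,T}-\theta^T|^2ds$ tends to zero in probability under the measures with densities $\hat X_T^a/\E\hat X_T^a$.

By \eqref{eq:myopic} these are our measures $\Q$. Their drifts are bounded by $\nu_*$, so $\PP(B)^2\leq e^{\nu_*^2t}\Q(B)$ for $B\in\Fc_t$. Part 1 now gives the result.
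\end{proof}

\section{Oscillation of the optimal portfolio}\label{sec:osc}

In $\mathcal M(K,\rho,f)$, formula \eqref{eq:Z} shows that only the first coordinate of $Z$ is nonzero. Put $A_\rho=1+q\rho^2>0$ and $V=-\frac12qA_\rho f^2$, and from now on write $W$ for $W^1$. Equation \eqref{eq:BSDE} says that $\exp(-A_\rho U_t-\int_0^tV(Y_s)\,ds)$ is a martingale, and $\nu^1=-A_\rho Z^1$. The law of $W$ under $\Q$ is therefore given by
\[
\av{F}_{T,y}=\frac{\E\big[F\,e^{-\int_0^TV(Y_t)dt}\big]}{\E\big[e^{-\int_0^TV(Y_t)dt}\big]} .
\]
Here $L_v(Y,\nu)=V'(Y)/A_\rho$, so \eqref{eq:theta} and \eqref{eq:zeta} give
\begin{equation}\label{eq:p}
e\cdot\theta_0^T=\frac{\rho\,p^T(y)}{(1-a)A_\rho},\qquad p^T(y)=-\int_0^TK(t)\av{V'(Y_t)}_{T,y}\,dt .
\end{equation}
Adding a constant to $V$ changes nothing. The functions $f$ listed in Theorem \ref{thm:osc} correspond to
\begin{equation}\label{eq:V}
V(v)=M\ell^2\big(\cos(v/\ell)-1\big)\quad\text{or, if }K\in L^1,\quad V(v)=-\tfrac12M\ell^2\tanh^2(v/\ell),
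\end{equation}
where $M,\ell>0$ are at our disposal. In both cases
\begin{equation}\label{eq:quartic}
0\leq V(v)+\tfrac12Mv^2\leq CMv^4/\ell^2 .
\end{equation}

Assume the hypotheses of Theorem \ref{thm:osc}. Let $\hat K$ be the Laplace transform of $K$, and put
\[
\Phi=1/\hat K,\qquad R_n=n\Phi(1/n).
\]
The sequence $R_n$ is regularly varying with index $\min(\alpha,1)>1/2$. Hence $n/R_n^2\to0$. For $T\geq1$ define
\[
O_T=W_1-\int_0^T(K-K*\one_{[0,1]})(t)\,V'(Y_t)\,dt .
\]
As $K$ is nonincreasing, $\|K-K*\one_{[0,1]}\|_1\leq2\int_0^1K$. So $O_T-W_1$ is bounded uniformly in $T$, even when $K\notin L^1$. Gaussian integration by parts in the direction $\one_{[0,1]}$ gives, for $1\leq n\leq T$,
\begin{equation}\label{eq:ibp}
p^T(y)=\av{O_T}_{T,y},\qquad
\av{O_TW_n}_{T,0}=1-\int_0^TK(t)\av{V'(Y_t)W_n}_{T,0}\,dt .
\end{equation}

\begin{prop}\label{prop:order}
One can choose $M$ and $\ell$ so that the following hold for integers $2\leq n\leq T$, with constants independent of $n$ and $T$:
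\begin{gather}
\av{e^{sW_n}}_{T,0}\leq\exp\big(C|s|R_n+s^2n/2\big)\qquad(s\in\R),\label{eq:exp}\\
\liminf_{T\to\infty}\av{O_TW_n}_{T,0}\geq cR_n .\label{eq:lro}
\end{gather}
The first bound also holds for $n=1$.
\end{prop}

We prove this by discretization. Let $\delta$ be the reciprocal of a large integer, $N=T/\delta$ and $\Delta_i=W_{i\delta}-W_{(i-1)\delta}$. With the numbers $K_l,\kappa_l,r_l$ of Appendix \ref{app}, set
\[
Y_i=\sum_{j=1}^iK_{i-j}\Delta_j,\qquad 1\leq i\leq N .
\]
Then $\Delta=DY$, where $(DY)_i=\kappa_0Y_i-\sum_{1\leq l<i}\kappa_lY_{i-l}$, and
\begin{equation}\label{eq:Wn}
W_n=\sum_{j\leq n/\delta}r_{n/\delta-j}\,Y_j .
\end{equation}
Write $\av{\cdot}$ for the measure with density proportional to
\[
\exp\Big(-\tfrac12Y\cdot\Lambda^NY-\delta\sum_iV(Y_i)\Big),\qquad\Lambda^N=D'D/\delta .
\]
By Lemma \ref{lem:app}(a), $Y_{\lceil t/\delta\rceil}\to Y_t$ in $L^2(\PP)$ as $\delta\to0$. Since $V$ and $V'$ are bounded and Lipschitz, the discrete versions of the expectations in \eqref{eq:ibp} and \eqref{eq:exp} converge to the continuous ones.

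For $l=j-i\geq1$ we have
\[
\delta\Lambda^N_{ij}=-\kappa_0\kappa_l+\sum_{h=1}^{N-j}\kappa_h\kappa_{h+l},\qquad
\delta\Lambda^N_{ii}=\sum_{h=0}^{N-i}\kappa_h^2 .
\]
These entries increase with $N$ to those of a Toeplitz matrix $\Lambda$. By Lemma \ref{lem:app}(c), there is $J>0$, independent of $\delta$, such that
\begin{equation}\label{eq:ferro}
-\Lambda^N_{ij}\geq-\Lambda_{ij}\geq\frac{9J\delta^2}{(1+\delta|i-j|)^2},\qquad i\neq j .
\end{equation}

Thus $\av\cdot$ is a ferromagnet with even single-site measures. We use the Griffiths inequalities in the form of \cite{Ginibre}: $\av{h(Y_i)Y_j}\geq0$ when $h$ is odd and nonnegative on $\R_+$, and any two monomials are nonnegatively correlated. We also use the FKG inequality \cite{FKG}: increasing functions of $Y$ are nonnegatively correlated.

Let $B_n=\{i:n-1<i\delta\leq n\}$ and $s_n=\delta\sum_{i\in B_n}Y_i$. Write $B=B_1$, and let $\Lambda_B$ and $\Lambda^N_B$ be the principal submatrices on $B$.

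\begin{lemma}\label{lem:block}
For every $b>0$ there are $M$, $\ell$ and a sequence $\delta\to0$ along which the measure on $\R^B$ with density proportional to $\exp(-\frac12Y\cdot\Lambda_BY-\delta\sum_BV(Y_i))$ gives probability at least $1/2$ to $\{|s_1|\geq\sqrt2\,b\}$.
\end{lemma}

\begin{proof}
Let $\mu_\delta$ be the least eigenvalue of $\Lambda_B/\delta$, and put $\|\varphi\|_\delta^2=\delta\sum_i\varphi_i^2$. If $\varphi$ is supported in $B$, then $\varphi\cdot\Lambda_B\varphi=\delta^{-2}\|D\varphi\|_\delta^2$, where now
\[
(D\varphi)_i=r_\infty\varphi_i+\sum_{l\geq1}\kappa_l(\varphi_i-\varphi_{i-l})\qquad\text{for all }i\geq1 .
\]
For $\varphi_i=\min(i\delta,1-i\delta)^+$ we have $\|\varphi-\varphi_{\cdot-l}\|_\delta\leq C(1\wedge\delta l)$. By \eqref{eq:levy}, $\mu_\delta\leq C$.

Discarding the terms with $i\notin B$ shows that $\Lambda_B\geq\Lambda^{1/\delta}$ as quadratic forms. The diagonal entries of $(\Lambda^{1/\delta})^{-1}$ are at most $\delta\sum K_l^2\leq\|K\|_2^2$. Hence all entries of $\Lambda_B^{-1}$ are bounded by $\|K\|_2^2$, and $\mu_\delta\geq\|K\|_2^{-2}$. Choose a sequence of meshes along which $\mu_\delta\to\mu\in(0,\infty)$.

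By the Perron--Frobenius theorem, $\mu_\delta$ has an eigenvector $\chi\geq0$ with $\|\chi\|_\delta=1$. From $\chi=\mu_\delta\delta\Lambda_B^{-1}\chi$ we get $1\leq\mu_\delta\|K\|_2^2(\delta\sum\chi_i)^2$. For $0<M<\mu_\delta$, the centered Gaussian law with precision matrix $\Lambda_B-\delta MI$ therefore satisfies
\[
\operatorname{Var}s_1\geq\frac1{\mu_\delta\|K\|_2^2(\mu_\delta-M)},\qquad
\operatorname{Var}Y_i\leq\frac{\mu_\delta\|K\|_2^2}{\mu_\delta-M}.
\]
Fix $M<\mu$ so close to $\mu$ that, for small $\delta$, this law gives probability at least $3/4$ to $\{|s_1|\geq\sqrt2\,b\}$.

The measure in the statement is this Gaussian law reweighted by $e^{-F}$, where $F=\delta\sum_B(V(Y_i)+MY_i^2/2)$. By \eqref{eq:quartic}, $F\geq0$ and its Gaussian mean is at most $C/\ell^2$. The probability in question is thus at least $3/4-C/\ell^2$. Take $\ell$ large.
\end{proof}

\begin{lemma}\label{lem:ising}
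There are $M$, $\ell$, $c>0$ and a sequence $\delta\to0$ such that
\[
\liminf_{T\to\infty}\,\liminf_{\delta\to0}\,\av{s_ns_{\tilde n}}\geq c\qquad\text{for all }n,\tilde n\geq1 .
\]
\end{lemma}

\begin{proof}
1. Consider the Ising model on $\Z$ with couplings $\beta_0/|i-j|^2$ and free boundary conditions. For large $\beta_0$, its infinite-volume two-point function is bounded below by a positive constant. Indeed, by \cite{ACCN} it dominates the connection probability of independent percolation with edge probabilities $\tanh(\beta_0/|i-j|^2)$. That model has an infinite cluster \cite{NS}, which is unique \cite{AKN}, and the Harris inequality gives the lower bound.

The enumeration $0,1,-1,2,-2,\dots$ of $\Z$ increases distances by a factor of at most $2$. By the Griffiths inequalities, the same bound holds on $\{1,2,\dots\}$ with couplings $4\beta_0/|i-j|^2$. Choose $b$ with $Jb^2=4\beta_0$ and apply Lemma \ref{lem:block}.

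2. Let $\tilde\Lambda$ equal $\Lambda$ inside each block, and $-J\delta^2/|n-\tilde n|^2$ between different blocks $B_n$ and $B_{\tilde n}$. By \eqref{eq:ferro}, $\tilde\Lambda\geq\Lambda^N$ entrywise. Every matrix on the segment between them has nonpositive off-diagonal entries. It is positive definite, since its quadratic form at $x$ is at least that of $\Lambda^N$ at $(|x_i|)_i$.

By the Griffiths inequalities, replacing $\Lambda^N$ with $\tilde\Lambda$ lowers $\av{s_ns_{\tilde n}}$. After the replacement, $(s_n)_{n\leq T}$ is a ferromagnet with couplings $J/|n-\tilde n|^2$, whose single-site law is the even law of $s_1$ in Lemma \ref{lem:block}.

3. This system dominates the one with the same couplings and spins $\tau_n=\pm b$. This is Wells' inequality \cite{BLP}, and we recall the argument. The difference of the two-point functions has the sign of the integral of
\[
(s_ns_{\tilde n}-\tau_n\tau_{\tilde n})\exp\sum_{i<j}\frac{J(s_is_j+\tau_i\tau_j)}{|i-j|^2}
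\]
against the product of the single-site laws. The integrand is a series with nonnegative coefficients in the variables $s_i\pm\tau_i$. So it suffices that $\E(s+\tau)^i(s-\tau)^j\geq0$ for all $i,j$.

By symmetry, only the case of odd $i\geq j$ needs a proof. The moment is then $\E[(s^2-b^2)^jh(|s|)]$, where $h(x)=\frac12((x+b)^{i-j}+(x-b)^{i-j})$ is nonnegative and nondecreasing on $\R_+$. It is at least
\[
b^{2j}h(b)\big(\PP(|s|\geq\sqrt2\,b)-\PP(|s|<b)\big)\geq0 .
\]
Step 1 now gives the conclusion.
\end{proof}

The portfolio at time $0$ is a boundary derivative of this field. The next lemma, a discrete Hopf lemma, shows that the order does not vanish at the boundary.

\begin{lemma}\label{lem:hopf}
For $2\leq n\leq T$ and small $\delta$, one has $\av{\Delta_1W_n}\geq c\,\delta\av{s_2W_n}$, with $c$ independent of $n,T$ and $\delta$.
\end{lemma}

\begin{proof}
Let $m_i=\av{Y_iW_n}$, which is nonnegative by \eqref{eq:Wn}. Integration by parts gives
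\[
(\Lambda^Nm)_i+\delta\av{V'(Y_i)W_n}=\partial W_n/\partial Y_i\geq0 .
\]
Let $M_1=\sup|V''|$. The function $M_1v-V'(v)$ is odd and nonnegative on $\R_+$, so $\av{V'(Y_i)W_n}\leq M_1m_i$. With \eqref{eq:ferro} this gives, on $B$,
\begin{equation}\label{eq:super}
(\Lambda^N_B+\delta M_1I)\,m|_B\geq J\delta\av{s_2W_n}.
\end{equation}

We construct a barrier. Let $h_i=\max(1-4i\delta,-1)$ for $1\leq i\leq N$, let $h_i=0$ for $i>N$, and put $\varphi_i=\delta\sum_{j\leq i}K_{i-j}h_j$ for $i\leq N$. Then $\varphi_1\geq\delta K_0/2$, and $\varphi\leq\|K\|_2$ on $B$. Outside $B$ we have $\varphi\leq0$, since $K_l$ is nonincreasing, $h\leq1$, and $h_j=-1$ for $1/2\leq j\delta\leq T$.

As $D\varphi=\delta h$, estimate \eqref{eq:levy} gives, for $i\in B$,
\[
(\Lambda^N\varphi)_i=r_\infty h_i+\sum_{l\geq1}\kappa_l(h_i-h_{i+l})\leq C\delta .
\]
The entries of $\varphi$ outside $B$ contribute nonnegatively to the left side. Hence $(\Lambda_B^N+\delta M_1I)\varphi|_B\leq C\delta$.

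This matrix is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Comparison with \eqref{eq:super} gives $m_1\geq c\av{s_2W_n}\varphi_1$. Since $m_1=K_0\av{\Delta_1W_n}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Take $M$, $\ell$ and the meshes from Lemma \ref{lem:ising}. Integration by parts in $\Delta_1$ gives
\[
\delta^{-1}\av{\Delta_1W_n}=1-\delta\sum_iK_{i-1}\av{V'(Y_i)W_n},
\]
which tends to $\av{O_TW_n}_{T,0}$ by \eqref{eq:ibp}. By \eqref{eq:Wn} and Lemma \ref{lem:app}(b),
\[
\av{s_2W_n}\geq c\,\Phi(1/n)\sum_{j\leq n}\av{s_2s_j}.
\]
Lemmas \ref{lem:ising} and \ref{lem:hopf} now give \eqref{eq:lro}.

By symmetry it suffices to prove \eqref{eq:exp} for $s\geq0$. If $K\in L^1$, the Cameron--Martin formula bounds the left side by $\exp(s^2n/2+sn\|K\|_1\|V'\|_\infty)$, and $n\leq\|K\|_1R_n$.

It remains to treat the cosine potential, which we do on the lattice. The vector $D\one=(r_{i-1})_i$ is nonnegative and nonincreasing, so $\Lambda^N\one\geq0$. Centering the Gaussian weight at $\pi\ell\one$ thus multiplies the density by an increasing function. By the FKG inequality, this increases the mean of $e^{sW_n}$.

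Write $Y=\pi\ell\one+\tilde Y$. By Lemma \ref{lem:app}(b), $W_n(Y)\leq2\pi\ell R_n+W_n(\tilde Y)$. The new law of $\tilde Y$ is the centered Gaussian law reweighted by $F(\tilde Y)=\exp(\delta M\ell^2\sum_i\cos(\tilde Y_i/\ell))$. The Fourier coefficients of $F$ are nonnegative, so the Gaussian mean of a translate of $F$ is at most that of $F$. This is the domination argument of \cite{FP}. By the Cameron--Martin formula, the mean of $e^{sW_n(\tilde Y)}$ is at most $e^{s^2n/2}$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
The idea is to add to the curve a sequence of ever smaller and longer perturbations, each of which reverses the bias created by the preceding ones.

1. \emph{A limiting order parameter.} By \eqref{eq:exp}, along a sequence $\mathcal T$ of integer horizons the laws of $(O_T,(W_n/R_n)_{n\geq2})$ under $\av\cdot_{T,0}$ converge to the law of some $(O,(\xi_n)_{n\geq2})$. The limit is symmetric under a global change of sign. Its coordinates have exponential moments of all orders, bounded uniformly in $n$. By \eqref{eq:lro}, $\E[O\xi_n]\geq c$.

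By weak compactness and Mazur's lemma, there are finite convex combinations $\bar\xi_j$ of $\{\xi_n:n\geq j\}$ that converge in $L^2$ to a variable $\xi$. It has all exponential moments and $\E[O\xi]\geq c$. By uniform integrability, $\bar\xi_j\to\xi$ also in the norm
\[
\|\Xi\|_*=\inf\{r>0:\E e^{|\Xi|/r}\leq2\}.
\]

Put $\Psi(\Xi)=\E[Oe^\Xi]/\E[e^\Xi]$. For a small fixed $h>0$ we have $\Psi(\pm h\xi)=\pm4c_1$ with $c_1>0$. By H\"older's inequality there is $h_1>0$ such that
\begin{equation}\label{eq:Psi}
\|\Xi\mp h\xi\|_*\leq h_1\quad\Longrightarrow\quad\pm\Psi(\Xi)\geq3c_1 .
\end{equation}

2. \emph{The corresponding curves.} Let $g_j$ be the combination of the functions $\one_{[0,n]}/R_n$ with the same weights as $\bar\xi_j$. The curve $K*g_j$ is continuous and vanishes at infinity. Since $\|K*\one_{[0,n]}\|_\infty=\int_0^nK\leq3\hat K(1/n)=3n/R_n$, both $\|K*g_j\|_\infty$ and $\|g_j\|_\infty$ tend to zero.

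For a step function $g$ supported in $[0,T]$, the Cameron--Martin formula and \eqref{eq:ibp} give
\begin{equation}\label{eq:tilt}
p^T(K*g)=\frac{\av{O_T\,e^{\int g\,dW}}_{T,0}}{\av{e^{\int g\,dW}}_{T,0}}-\int_0^1g\,dt .
\end{equation}

3. \emph{The construction.} Let $a_1=h$ and $a_l=2h(-1)^{l+1}$ for $l\geq2$, so that $a_1+\dots+a_l=(-1)^{l+1}h$. We choose $j_1,T_1,j_2,T_2,\dots$ in turn, and write $g^{(l)}=\sum_{i\leq l}a_ig_{j_i}$. Each $j_l$ is taken so large that
\[
\|a_l(\bar\xi_{j_l}-\xi)\|_*\leq2^{-l}h_1,\qquad\|a_lg_{j_l}\|_\infty\leq2^{-l}c_1,\qquad\|a_lK*g_{j_l}\|_\infty\leq2^{-l}\veps_{l-1},
\]
where $\veps_0=\veps$. By \eqref{eq:Psi}, \eqref{eq:tilt} and uniform integrability, $(-1)^{l+1}p^T(K*g^{(l)})$ has a limit along $\mathcal T$, which is at least $2c_1$. Choose $T_l\geq l$ at which this quantity exceeds $c_1$. By continuity of $p^{T_l}$, choose $\veps_l\in(0,\veps_{l-1}]$ such that $(-1)^{l+1}p^{T_l}\geq c_1$ on the uniform ball of radius $\veps_l$ around $K*g^{(l)}$.

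The curves $K*g^{(l)}$ converge uniformly to a curve $y$, which lies in all these balls. It is continuous, vanishes at infinity and satisfies $\|y\|_\infty\leq\veps$. Thus $(-1)^{l+1}p^{T_l}(y)\geq c_1$ for every $l$. Since $c_1$ does not depend on $\veps$, formula \eqref{eq:p} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part 1 follows from the two theorems, using $\alpha=2$ in Condition \ref{cond:B}. For part 2, apply Theorem \ref{thm:conv} to $\veps K$ with the fixed majorant $k=K$.

For part 3, choose a positive $f\in C_b^1$ such that $V=\tanh$ up to a constant. Let $y=h\one_{[0,T]}$. Under every optimal measure, $Y_t-y(t)$ is the sum of a centered Gaussian variable of variance at most $\|K\|_2^2$ and a variable bounded by $\nu_*\|K\|_1$. As $V'>0$, formula \eqref{eq:p} gives $-p^{\tilde T}(y)\geq c\int_T^{\tilde T}K$ for all $\tilde T>T$ and all $h$. On the other hand, $p^T(y)\to0$ as $h\to\infty$. Since $\zeta^T=-p^Te_1/A_\rho$, the claim follows on letting $\tilde T\to\infty$ and then $h\to\infty$.
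\end{proof}

\appendix
\section{Appendix}\label{app}

Let $K$ satisfy the hypotheses of Theorem \ref{thm:osc}, so that $1/2<\alpha\leq2$. Since $\hat K$ is a Stieltjes function, $\Phi=1/\hat K$ is a complete Bernstein function \cite[Theorem 7.3]{SSV}. That is,
\[
\Phi(s)=\Phi(0)+b_0s+\int_0^\infty(1-e^{-st})\kappa(t)\,dt,
\]
with $\Phi(0),b_0\geq0$ and $\kappa$ completely monotone. Put $r(t)=\Phi(0)+\int_t^\infty\kappa$.

We use backward Euler convolution quadrature \cite{Lubich}. Let $\Gamma_l$ be a sum of $l$ independent standard exponential variables, and set
\begin{gather*}
K_l=\E K(\delta\Gamma_{l+1})\quad(l\geq0),\qquad
\kappa_l=b_0\one_{\{l=1\}}+\delta^2\,\E\kappa(\delta\Gamma_{l+1})\quad(l\geq1),\\
r_\infty=\delta\Phi(0),\qquad r_l=r_\infty+\sum_{i>l}\kappa_i\quad(l\geq0),\qquad\kappa_0=r_0 .
\end{gather*}
Expanding $e^{zt/\delta}$ shows that, for $0\leq z<1$,
\begin{equation}\label{eq:gen}
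\delta\sum_{l\geq0}K_lz^l=\hat K\Big(\frac{1-z}\delta\Big),\qquad
\kappa_0-\sum_{l\geq1}\kappa_lz^l=\delta\,\Phi\Big(\frac{1-z}\delta\Big).
\end{equation}
The series $\sum K_lz^l$ and $\kappa_0-\sum\kappa_lz^l$ are therefore reciprocal, as used in Section \ref{sec:osc}.

\begin{lemma}\label{lem:app}
For small $\delta$ with $1/\delta$ an integer, the following hold, with $c$ independent of $\delta$.
\begin{itemize}
\item[(a)] The sequence $K_l$ is nonincreasing, $\delta\sum K_l^2\leq\|K\|_2^2$, and $K_{\lfloor\cdot/\delta\rfloor}\to K$ in $L^2$ as $\delta\to0$.
\item[(b)] For integers $n\geq1$, one has $r_l\geq c\,\delta\Phi(1/n)$ if $l<n/\delta$, and $\sum_{l<n/\delta}r_l\leq2R_n$. For $n=1$ the last inequality reads
\begin{equation}\label{eq:levy}
r_\infty+\sum_{l\geq1}\kappa_l\,(1\wedge\delta l)\leq2\delta\Phi(1).
\end{equation}
\item[(c)] For $l\geq1$, $\ \kappa_0\kappa_l-\sum_{h\geq1}\kappa_h\kappa_{h+l}\geq c\,\delta^3(1+\delta l)^{-2}$.
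\end{itemize}
\end{lemma}

\begin{proof}
We first show that, as $t\to\infty$,
\begin{equation}\label{eq:taub}
r(t)\sim c\,\Phi(1/t),\qquad\kappa(t)\sim c'K(t)\Phi(1/t)^2,
\end{equation}
with $c,c'>0$. We use Karamata's Abelian and Tauberian theorems and the monotone density theorem \cite[Section 1.7]{BGT}.

The Laplace transform of $r$ is $\Phi(s)/s-b_0$, which is regularly varying at zero with index $-\min(\alpha,1)$. This gives the first relation. For the second, write
\[
\int_0^\infty e^{-st}t^2\kappa(t)\,dt=-\Phi_{ss}=\frac{\hat K_{ss}}{\hat K^2}\Big(1-\frac{2\hat K_s^2}{\hat K\hat K_{ss}}\Big).
\]
Here $\hat K_{ss}(1/t)\sim c\,t^3K(t)$. The ratio $\hat K_s^2/(\hat K\hat K_{ss})$ tends to $(1-\alpha)/(2-\alpha)<1/2$ if $\alpha<1$, and to zero if $\alpha\geq1$. Hence $\int_0^tx^2\kappa(x)\,dx\sim c\,t^3K(t)\Phi(1/t)^2$, which is regularly varying with positive index. The monotonicity of $\kappa$ gives the second relation.

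(a) Monotonicity is clear. The densities of the variables $\Gamma_{l+1}$, $l\geq0$, sum to one, so Jensen's inequality gives the norm bound. It also gives $K_l\geq K(\delta(l+1))$. By Fatou's lemma, $\liminf\int K(t)K_{\lfloor t/\delta\rfloor}\,dt\geq\|K\|_2^2$. Together with the norm bound, this implies convergence in $L^2$.

(b) By convexity, $\kappa_i\geq\delta^2\kappa(\delta(i+1))$. Hence
\begin{equation}\label{eq:rl}
r_l\geq\delta\,r(\delta(l+2)),
\end{equation}
and the lower bound follows from \eqref{eq:taub}. With $n_0=n/\delta$,
\[
\sum_{l<n_0}r_l=n_0\Big(r_\infty+\sum_{l\geq1}\kappa_l\,(1\wedge l/n_0)\Big).
\]
For $z=1-1/n_0$ we have $1\wedge l/n_0\leq2(1-z^l)$. By \eqref{eq:gen}, the sum is at most $2n_0\delta\Phi(1/n)=2R_n$.

(c) The left side equals
\[
J_l=r_\infty\kappa_l+\sum_{h\geq1}\kappa_h(\kappa_l-\kappa_{l+h}).
\]
It is nonincreasing in $l$, because $\kappa$ is nonincreasing and convex. So we may assume that $t=\delta l\geq1$. Keeping the terms with $h>l$ gives $J_l\geq r_l(\kappa_l-\kappa_{2l})$.

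For small $\delta$, with probability at least $1/2$ we have both $\delta\Gamma_{l+1}\leq2t$ and $\delta(\Gamma_{2l+1}-\Gamma_{l+1})\geq t/2$. By convexity and \eqref{eq:rl},
\[
J_l\geq\tfrac12\delta^3\,r(2t)\big(\kappa(2t)-\kappa(5t/2)\big).
\]
The function of $t$ on the right is continuous and positive. By \eqref{eq:taub}, $\kappa$ is regularly varying with negative index, so this function is asymptotic to a positive multiple of $K(t)\Phi(1/t)^3$.

For $\alpha<1$ the latter has index $2\alpha-3>-2$. For $1\leq\alpha<2$ it has index $-\alpha>-2$. For $\alpha=2$ it is comparable to $K(t)$, which is at least $c\,t^{-2}$ for $t\geq1$ by assumption. In all cases $J_l\geq c\,\delta^3t^{-2}$.
\end{proof}

\end{document}
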